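\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{{\mathcal{X}}}
\newcommand{\cU}{{\mathcal{U}}}

\title{A Direct Hardness Proof for Robust Selection Under Budgeted Interdiction Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under budgeted interdiction uncertainty, an adversary deletes items from a solution, paying for each from a fixed budget. Goerigk and Khosravi showed that it is NP-complete to decide whether some solution of bounded cost keeps at least one item, and deduced that the number of surviving items cannot be approximated. Their argument is the last in a chain of reductions that passes through the partition problem. We replace the whole chain by one formula, which reads the item weights off a Boolean circuit. The only result we assume is the Cook--Levin theorem.
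\end{abstract}

\section{Introduction}\label{sec:introduction}

Whether a robust combinatorial problem is tractable depends on what the adversary may do. The budgeted sets of Bertsimas and Sim \cite{BS03} limit how many cost coefficients can deviate, and they preserve polynomial solvability. Goerigk and Khosravi \cite{GK23} instead let the adversary delete items at individual prices. With $[n]=\{1,\ldots,n\}$, weights $\pmb{w}\in\mathbb{N}^n$ and a budget $B\in\mathbb{N}$, the possible attacks and the worst-case loss of a solution $\pmb{x}\in\{0,1\}^n$ are
\[ \cU=\{\pmb{c}\in\{0,1\}^n : \pmb{w}^\intercal\pmb{c}\le B\}
\qquad\text{and}\qquad
\phi(\pmb{x})=\max_{\pmb{c}\in\cU}\pmb{c}^\intercal\pmb{x}. \]
They proved that even the selection problem is hard in this model. Later work gives algorithms for knapsack constraints \cite{C24} and a compact formulation for local budgets \cite{CC25}.

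The proof in \cite{GK23} identifies the partition problem as a special case of the robust problem, and cites its NP-completeness. This takes only a few lines, because the citation carries all of the difficulty. Garey and Johnson \cite{GJ79} reach the partition problem through 3-SAT and three-dimensional matching. The shortest standard route we know goes through 3-SAT and subset sum \cite{S13,K72}.

In this note we simplify the complete argument by removing all intermediate problems. We start from circuit satisfiability, whose hardness is proved directly from the definition of NP, and let one decimal digit of the weights check each gate.

The ingredients are not new. The linear form \eqref{eq:survive} of the robust constraint is model IP-1 of \cite{GK23}, and the same paper sets costs equal to weights and the budget one below the cost bound. The description \eqref{eq:gate} of a NAND gate is due to Groth, Ostrovsky and Sahai \cite{GOS06}, who use it for zero-knowledge proofs in the form $a+b+2z-2\in\{0,1\}$; see also \cite{DFGK14}. Storing several equations in the digits of one number is classical, and appears in Karp's reduction to the knapsack problem \cite{K72}. Our contribution is only to combine these ideas into a single step.

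To see the construction on a small instance, take the circuit $z_1=\mathrm{NAND}(y_1,y_2)$, $z_2=\mathrm{NAND}(z_1,z_1)$, which outputs $z_2=1$ only for $y_1=y_2=1$. It is turned into six items:
\[ \begin{array}{l|rrrrrr}
\text{item} & y_1 & y_2 & z_1 & z_2 & s_1 & s_2\\ \hline
\text{cost and weight} & 10 & 10 & 220 & 201 & 10 & 100
\end{array} \]
We may spend $331$ and the adversary may spend $330$, so an item survives only if we spend exactly $331$. The only way to do so is to buy everything except $z_1$. This choice records the satisfying input together with the values of both gates.

Section~\ref{sec:complexity} contains the proofs of NP-completeness and inapproximability. Section~\ref{sec:comparison} compares them with the earlier argument, and Section~\ref{sec:conclusions} concludes.

\section{Complexity Analysis}\label{sec:complexity}

A \emph{NAND circuit} has binary inputs $y_1,\ldots,y_k$ and $m\ge1$ gates
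\[ z_j=1-a_jb_j \qquad \forall j\in[m], \]
where each of $a_j$ and $b_j$ stands for one of the variables $y_1,\ldots,y_k,z_1,\ldots,z_{j-1}$. Inputs that feed no gate are omitted. The circuit is \emph{satisfiable} if some input gives $z_m=1$. We use the Cook--Levin theorem in its circuit form: \emph{it is NP-hard to decide whether a given NAND circuit is satisfiable.} See \cite[Section~6.1]{AB09}; each AND, OR or NOT gate used there can be written with at most three NAND gates.

\begin{theorem}[{\cite[Theorem~1]{GK23}}]\label{th:main}
For input $\pmb{d},\pmb{w}\in\mathbb{N}^n$ and $B,V\in\mathbb{N}$, it is NP-complete to decide whether some $\pmb{x}\in\{0,1\}^n$ satisfies both $\sum_{i\in[n]}x_i-\phi(\pmb{x})\ge1$ and $\pmb{d}^\intercal\pmb{x}\le V$.
\end{theorem}

\begin{proof}
The adversary can delete all chosen items exactly when their total weight is within budget. Hence
\begin{equation}\label{eq:survive}
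\sum_{i\in[n]}x_i-\phi(\pmb{x})\ge1 \iff \pmb{w}^\intercal\pmb{x}>B,
\end{equation}
and the problem is in NP.

For hardness, note that for $a,b,z\in\{0,1\}$,
\begin{equation}\label{eq:gate}
z=1-ab \iff a+b+2z+s=3 \text{ for some } s\in\{0,1\}.
\end{equation}
Indeed, the right side says that $z=\lfloor(3-a-b)/2\rfloor$, which is $0$ if $a=b=1$ and $1$ otherwise.

Given a NAND circuit, use $n=k+2m$ items, with variables $\pmb{x}=(\pmb{y},\pmb{z},\pmb{s})$. Let $\pmb{d}=\pmb{w}$ be the coefficient vector of the linear form
\begin{equation}\label{eq:weights}
\pmb{w}^\intercal\pmb{x}=z_m+\sum_{j\in[m]}10^j\,(a_j+b_j+2z_j+s_j),
\end{equation}
and let $B=3\ldots30$ and $V=3\ldots31$, each written in decimal with $m$ threes. These are positive integers with at most $m+1$ digits, computable in polynomial time.

By \eqref{eq:survive}, a binary vector $\pmb{x}$ is a solution if and only if $\pmb{w}^\intercal\pmb{x}=3\ldots31$. Every bracket in \eqref{eq:weights} lies between $0$ and $5$, so \eqref{eq:weights} is the decimal expansion of $\pmb{w}^\intercal\pmb{x}$. Thus $\pmb{x}$ is a solution if and only if $z_m=1$ and every bracket equals $3$. By \eqref{eq:gate}, such an $\pmb{x}$ exists if and only if the circuit is satisfiable.
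\end{proof}

As in \cite{GK23}, the hard instances have $\pmb{d}=\pmb{w}$ and $V=B+1$. No weight has a digit larger than $2$, so they also meet the standing assumption $w_i\le B$ of that paper. Inapproximability follows by the argument used there.

\begin{corollary}[{\cite[Corollary~2]{GK23}}]
Unless P=NP, no polynomial-time algorithm approximates $\max_{\pmb{x}\in\X}\min_{\pmb{c}\in\cU}(\pmb{1}-\pmb{c})^\intercal\pmb{x}$ within any positive ratio. This holds even for a class of sets $\X$ over which $\sum_{i\in[n]}x_i$ can be maximized in polynomial time.
\end{corollary}

\begin{proof}
For the instance above, let $\X=\{\pmb{x}\in\{0,1\}^n:\pmb{w}^\intercal\pmb{x}\le V\}$. Taking the lightest items first maximizes $\sum_{i\in[n]}x_i$ over $\X$. The robust objective is the nonnegative integer $\sum_{i\in[n]}x_i-\phi(\pmb{x})$, so its optimum is positive exactly when the circuit is satisfiable. An approximation algorithm would return a solution of positive value in precisely this case, and we can recognize such a solution by \eqref{eq:survive}.
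\end{proof}

\section{Proof Comparison}\label{sec:comparison}

By \eqref{eq:survive}, Theorem~\ref{th:main} concerns the existence of a binary $\pmb{x}$ with $\pmb{w}^\intercal\pmb{x}\ge B+1$ and $\pmb{d}^\intercal\pmb{x}\le V$. This is exactly the knapsack decision problem \cite[Problem MP9]{GJ79}. A reader who grants its hardness can stop after the first paragraph of our proof. To cite knapsack, subset sum or partition, however, is to cite the theorem itself or its restriction to special instances. We do not claim that our reduction is shorter than the lines which \cite{GK23} adds to such a citation. The saving appears when the cited proof is counted.

Table~\ref{tab:comparison} follows each route from a NAND circuit with $k$ inputs and $m$ gates. The first row is the proof of \cite{GK23}, completed by textbook reductions. The second row is its natural shortcut, which skips the partition problem. In both, the circuit becomes a formula with $k+m$ variables and $3m+1$ clauses. The reduction to subset sum \cite{S13} then spends two numbers and one digit on each variable and on each clause.

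\begin{table}[htb]
\begin{center}
\begin{tabular}{|l|r|r|r|}
\hline
Intermediate problems & Reductions & Items & Digits\\
\hline
3-SAT, subset sum, partition & 4 & $\ge 2k+8m+2$ & $\ge k+4m+1$\\
3-SAT, subset sum & 3 & $2k+8m+2$ & $k+4m+1$\\
none (Section~\ref{sec:complexity}) & 1 & $k+2m$ & $m+1$\\
\hline
\end{tabular}
\caption{Routes from circuit satisfiability to Theorem~\ref{th:main}.}\label{tab:comparison}
\end{center}
\end{table}

Even if the hardness of 3-SAT is granted, the standard step from there to subset sum has more parts than \eqref{eq:weights}. It needs two items per variable, a separate family of digits to ensure that exactly one of the two is chosen, and two slack items per clause. Equation~\eqref{eq:gate} expresses negation with positive coefficients only. One item per wire and one slack item per gate therefore suffice, and no consistency digits are needed.

\section{Conclusions}\label{sec:conclusions}

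Both hardness results of Goerigk and Khosravi follow from the Cook--Levin theorem through the single linear form \eqref{eq:weights}. The proof needs no clauses, no intermediate number problem, and no algorithm for evaluating $\phi$. Its large numbers cannot be replaced by polynomially bounded ones unless P=NP, since by \eqref{eq:survive} the usual dynamic program for the knapsack problem decides every instance in pseudopolynomial time.

\begin{thebibliography}{99}
\bibitem{AB09} S.~Arora and B.~Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.

\bibitem{BS03} D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98:49--71, 2003.

\bibitem{C24} A.~Crema. Robust combinatorial optimization problems with knapsack constraints under interdiction uncertainty. Optimization Online, 2024.

\bibitem{CC25} A.~Crema and F.~Crema Garc\'ia. Robust combinatorial optimization problems under locally budgeted interdiction uncertainty against the objective function and covering constraints. Optimization Online, 2025.

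\bibitem{DFGK14} G.~Danezis, C.~Fournet, J.~Groth and M.~Kohlweiss. Square span programs with applications to succinct NIZK arguments. In \emph{ASIACRYPT}, 2014.

\bibitem{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{GK23} M.~Goerigk and M.~Khosravi. Robust combinatorial optimization problems under budgeted interdiction uncertainty. arXiv:2307.08525, 2023.

\bibitem{GOS06} J.~Groth, R.~Ostrovsky and A.~Sahai. Perfect non-interactive zero knowledge for NP. In \emph{EUROCRYPT}, 2006.

\bibitem{K72} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{S13} M.~Sipser. \emph{Introduction to the Theory of Computation}, third edition, Section~7.5. Cengage, 2013.
\end{thebibliography}

\end{document}
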